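# Near-Optimal Decoys for Team Deception with Unequal Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decoys let a deceptive team steer a supervisor who can afford to remove only some of its agents. In the belief-proxy model of Probine, Karabag and Topcu, the supervisor chooses whom to remove by solving a knapsack problem. Optimal decoys are known only when all agents have the same utility and prior. We ask whether unequal utilities give the supervisor computational protection. The answer depends on whether the agents are *flexible*, that is, able to raise their own divergence to any level. Without flexibility, the team's problem is hard to approximate within exponential factors. With flexibility, it is $\Sigma_2^p$-hard but has an approximation scheme. For fixed $\varepsilon$ and priors bounded away from one, polynomially many steps and single-agent syntheses yield policies that lose a factor $1-\varepsilon$ in budget and $\varepsilon$ in success probability. In quasi-polynomial time, the loss in probability and the condition on priors both disappear. The loss in budget is unavoidable in polynomial time unless P = NP. Finally, we show that a random budget limits the protection that valuable decoys provide.

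## 1 Introduction

A supervisor who suspects that some of its agents are compromised pays a price for acting on that suspicion. Grounding a drone that turns out to be honest loses the work that drone would have done. A supervisor with limited tolerance for such losses must choose whom to remove, and compromised agents can try to influence the choice.

Probine, Karabag and Topcu [1] formalize this interaction. Each agent acts in its own Markov decision process (MDP), and the team succeeds if some agent that escapes elimination reaches a target. The supervisor eliminates the most suspicious set of agents that fits its budget. The team answers with decoys, which draw suspicion in order to use up that budget.

For equal utilities and priors, [1] solves the team's problem by line search. For general utilities, it observes that the supervisor faces an arbitrary knapsack problem, and takes this as evidence against efficient synthesis. A system designer might conclude that a heterogeneous fleet is hard to attack with decoys. We ask whether that conclusion is sound.

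We first prove that the general problem is hard. If agents may be unable to deviate, it cannot be approximated within exponential factors in polynomial time unless P = NP. If all agents are flexible, exact synthesis is still $\Sigma_2^p$-hard (Theorem 1).

Our main result is that this hardness does not withstand approximation when the agents are flexible. For arbitrary utilities and priors bounded away from one, we give a polynomial-time approximation scheme that relaxes the budget and the success probability by $\varepsilon$ (Theorem 2). For arbitrary priors, we give a quasi-polynomial scheme that relaxes only the budget (Theorem 3). Like [1], we use the belief proxy and treat single-agent synthesis as a black box. We then show that the supervisor can recover protection by randomizing its budget (Proposition 1).

### 1.1 Related Work

We discuss deception under supervision, bilevel knapsack problems, and the techniques we borrow.

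**Deception under Supervision.** Karabag, Ornik and Topcu [2] reduce single-agent deception to convex optimization, and [1] adds teams, elimination and decoys. Other work on multi-agent deception targets an observer's estimate of goals or rewards [3,4]. We know of no earlier efficient algorithm with a guarantee for elimination-aware synthesis with unequal utilities.

**Bilevel Knapsack Problems.** A leader who controls the weights in a follower's knapsack can face an inapproximable problem [5], and [1] cites this as a sign of difficulty. In knapsack interdiction, the leader instead deletes items. That problem is $\Sigma_2^p$-complete [6], and it has an approximation scheme [7] and a simpler $(2+\varepsilon)$-approximation [8]. Interdiction corresponds to protecting agents with a single decoy. With many decoys, every subset of decoys creates another interdiction constraint, and the team must also choose the decoys.

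**Approximation Techniques.** From Chen, Wu and Zhang [7] we take the split into large and small items, and the observation that only the cheapest few large items of each value matter. Dualizing the follower's relaxation appears in [9], and our rounding follows the idea of Shmoys and Tardos [10]. The scheme of [7] guesses the identities of key items, which would take quasi-polynomial time for the logarithmically many capacities we need. Our Lemma 3 guesses only a constant number of bits per capacity.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $x(J)=\sum_{i\in J}x_i$ and $z_+=\max(z,0)$. Logarithms are natural.

**Single-Agent Synthesis.** Agent $i$ has a finite MDP, a set of absorbing targets and a stationary reference policy. The *divergence* of a stationary policy is the Kullback–Leibler divergence of its path distribution from that of the reference. Let $\mathrm{Reach}_i(K)$ be the largest probability of reaching a target with divergence at most $K$. This is the value of a convex program in occupancy measures with right-hand side $K$ [1,2]. Hence $\mathrm{Reach}_i$ is nondecreasing and concave.

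**Flexible Agents.** An agent is *flexible* if, for every $K\ge0$, it has a stationary policy with divergence exactly $K$. This strengthens the assumption in [1] that every agent can serve as a decoy.

We count as one step the synthesis of a policy attaining $\mathrm{Reach}_i(K)$, the synthesis of a policy with divergence $K$, and each arithmetic operation, exponential or logarithm. Our linear programs have rational data of polynomial length.

## 3 Problem Formulation

Agent $i$ has a prior probability $q_i\in(0,1)$ of being deceptive and a utility $V_i$. The supervisor observes $m$ paths per agent. The belief proxy of [1] assigns to an agent with divergence $K_i$ the belief $e^{-p_i}$ that it is honest, where
$$p_i=\sigma_i(K_i):=\log\Big(1+\frac{q_i}{1-q_i}e^{mK_i}\Big).$$
We call $p_i$ the agent's *suspicion* and $w_i=V_ie^{-p_i}$ its *weight*. The function $\sigma_i$ is increasing and convex, with least value $p_i^0=-\log(1-q_i)$. Agents of weight zero are eliminated for free, so we take utilities to be positive and divergences to be finite.

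A supervisor with budget $C$ eliminates a set $T$ that solves
$$\max_{T\subseteq[n]}\ p(T)\quad\text{subject to}\quad w(T)\le C.\tag{1}$$
The agents act independently. The team *succeeds* if some agent outside $T$ reaches a target.

**Problem 1** (*Elimination-Aware Deceptive Policy Synthesis*, Problem 2 of [1]). Given $\nu>0$, find the supremum $C^*$ of the budgets for which some policies and some solution $T$ of (1) give success probability at least $\nu$.

Let $\mathrm{Val}(C)$ be the supremum of the success probability at budget $C$. These definitions break ties in favor of the team. The policies we construct make the solution of (1) unique, so our results hold under any tie-breaking rule.

**Running Example.** Take three flexible drones with priors $1/2$. Drones 1 and 2 have utility $1$ and succeed with probability $1/2$ under every policy. Drone 3 has utility $R\ge4$ and never succeeds. For $\nu=3/4$, drones 1 and 2 must both survive.

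The rule that [1] uses for equal utilities would make drone 3 slightly more suspicious than each of the others. The supervisor then prefers $\{1,2\}$ to $\{3\}$, and the team fails at every budget $C\ge1/2$. The decoy must instead match their combined suspicion, $\log4$. It then absorbs $R/4$, and less than $1/2$ may be left unspent. Hence $C^*=R/4+1/2$.

## 4 Hardness of Elimination-Aware Synthesis

The following theorem limits what an efficient algorithm can guarantee. We prove it in Section 7.1.

**Theorem 1.** *The following hold even for MDPs with three states and priors at most $1/2$.*

*(a) Without flexibility, for every constant $c$, it is coNP-hard to distinguish $\mathrm{Val}(C)=1$ from the case that $\mathrm{Val}(C')=0$ for all $C'\ge2^{-n^c}C$.*

*(b) With flexible agents, deciding whether $C^*\ge C$ is $\Sigma_2^p$-hard.*

*(c) With flexible agents, it is coNP-hard to distinguish $\mathrm{Val}(C)=1$ from $\mathrm{Val}(C)=0$.*

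Unless P = NP, a polynomial-time approximation therefore needs some assumption on the agents, by (a), and some loss in budget, by (c).

## 5 Approximate Elimination-Aware Synthesis

**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$ and $\bar q<1$. Suppose all agents are flexible and all priors are at most $\bar q$. Given $C>0$, one can compute in polynomial time stationary policies that succeed with probability at least $\mathrm{Val}(C)-\varepsilon$ against budget $(1-\varepsilon)C$.*

**Theorem 3.** *Suppose all agents are flexible. Given $C>0$ and $\varepsilon\in(0,1/2)$, one can compute stationary policies that succeed with probability at least $\mathrm{Val}(C)$ against budget $(1-\varepsilon)C$. For input length $\ell$, the time is $(\ell/\varepsilon)^{O(\varepsilon^{-1}\log^2(n/\varepsilon))}$.*

We give the main steps here and complete the proofs in Sections 7.2 and 7.3.

### 5.1 From Policies to Plans

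A *plan* consists of disjoint sets $S$ of survivors and $T$ of decoys, a suspicion $p_i\ge p_i^0$ for each of their members, and a *slack* $s\ge0$. Its *size* is $w(T)+s$. Its *success probability* is
$$1-\prod_{i\in S}\big(1-r_i(p_i)\big),\qquad r_i=\mathrm{Reach}_i\circ\sigma_i^{-1}.$$
In statements about plans, $X$ ranges over nonempty subsets of $S$, and $Y$ over subsets of $T$.

Any policies, together with a solution $T$ of (1), give a plan of size $C$ with at least the same success probability. Take $S=[n]\setminus T$ and $s=C-w(T)$. The supervisor gains nothing by exchanging $Y$ for $X$, so
$$w(X)\le w(Y)+s\ \Longrightarrow\ p(X)\le p(Y).\tag{2}$$
A plan is *strict* if (2) holds with the conclusion $p(X)<p(Y)$.

**Lemma 1.** *Suppose all agents are flexible. Given a strict plan of size $B$ and a budget $C\in(0,B]$, one can construct policies for which $[n]\setminus S$ is the unique solution of (1) and the team has the plan's success probability.*

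*Proof.* Let $D=[n]\setminus(S\cup T)$. Give each agent of $D$ a suspicion above $p(S)$, large enough that $w(D)<C$. Multiply all decoy weights by $t=(C-w(D))/B\le1$, which can only raise their suspicions. Let each survivor use a policy attaining $r_i(p_i)$. Its actual suspicion is at most $p_i$, and its actual weight is at least $w_i$.

The set $T\cup D$ has weight $C-ts$. Consider any other feasible set. If it omits an agent of $D$, or contains no survivor, its total suspicion is smaller. Otherwise it exchanges some $Y$ for some $X$ with $w(X)\le t(w(Y)+s)$, and its total suspicion is smaller by strictness. $\square$

Multiplying the decoy weights and the slack by a factor below one turns any plan satisfying (2) into a strict plan. Thus $\mathrm{Val}$ is nonincreasing for flexible agents.

To approximate Problem 1 when $C^*>0$, apply Theorem 3 to $C=(1-\varepsilon)^t\sum_iV_i$ for $t=0,1,\dots$, until the output has success probability at least $\nu$. This happens no later than the first $C<C^*$. It therefore takes $O(\varepsilon^{-1}\log(2\sum_iV_i/C^*))$ runs and gives a budget of at least $(1-\varepsilon)^2C^*$. Theorem 2 does the same with threshold $\nu-\varepsilon$.

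### 5.2 Synthesis of Strict Plans

Rescale the utilities so that $C=1$. Assume that $1/\varepsilon$ is an integer, at least $10$. Put $H=n\log(n\bar V/\varepsilon)$, where $\bar V=\max(1,V_1,\dots,V_n)$.

Condition (2) is sensitive to arbitrarily small errors, so we first create a margin. A decoy that sheds weight also gains suspicion, and both changes help in (2). The resulting margin in suspicion is only additive. To make it multiplicative, we also modify the survivors.

**Lemma 2.** *Suppose a plan of size $1$ satisfies (2) and has success probability $\nu$.*

*(a) There is a plan with success probability $\nu$ such that*
$$w(X)\le e^{2\varepsilon}(w(Y)+s)\ \Longrightarrow\ p(X)+2\varepsilon\le p(Y).\tag{3}$$

*(b) If $\beta\ge1$ and $p_i^0\le\beta$ for all $i$, there is a plan with success probability at least $\nu-2\varepsilon$ such that, for $\lambda=1+\varepsilon^2/(8\beta)$,*
$$w(X)\le\lambda(w(Y)+s)\ \Longrightarrow\ \lambda\,p(X)\le p(Y).\tag{4}$$

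*In both plans, the size lies in $[1-4\varepsilon,1]$ and all suspicions are at most $H$. Each decoy has weight at least $\varepsilon/n$ and suspicion at least $\varepsilon$. The slack is zero or at least $\varepsilon/n$.*

With margin (4), we can replace the exponentially many exchanges by $O(\log n)$ knapsack conditions. These have the same form for survivors and decoys, with weight and suspicion interchanged, so we treat them abstractly.

Let $1/\eta\ge6$ be an integer, and let $\gamma=1+\eta$. Each agent has a list of *options*. An option $o$ has a type (survivor or decoy), a *value* $a_o$ that is an integer power of $\gamma$, a *cost* $b_o>0$ and a *reward* $u_o\ge0$. Decoy values are at most $1$.

A *selection* contains at most one option per agent. It *passes the test* $(A,B)$ of a given type if every set of selected options of that type with total cost at most $B$ has total value at most $A$.

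**Lemma 3.** *Given $k$ tests and a number $Z$, one can compute a list of selections, in time $c(\eta)^{k+1}$ times a polynomial, with the following property. Suppose $F^*$ passes all the tests and has total decoy value in $[Z,2]$. Then some listed $F$ has at least the reward of $F^*$, has total decoy value at least $Z-\eta$, and passes $(\gamma^4A,\gamma^{-3}B)$ for each given test $(A,B)$.*

Algorithm 1 links the two types of test by a nondecreasing function $\psi$. Roughly, $\psi(A)$ is the least suspicion the supervisor must give up to free weight $A$ from the decoys. It maps one geometric grid $\mathcal A$ to another, $\mathcal B$. Both grids have logarithmic size, so there are only polynomially many candidates for $\psi$. Section 7.2 specifies the grids and options.

> **Algorithm 1.** Synthesis with unequal utilities
> 1. Build the options of each agent by single-agent synthesis.
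> 2. For each nondecreasing $\psi:\mathcal A\to\mathcal B$, apply Lemma 3 with $Z=1-5\varepsilon$ and these tests for each $A\in\mathcal A$:
>    - the decoy test $(A,\psi(A))$;
>    - the survivor test $(\gamma^{-8}\psi(A),\gamma^9A)$, unless $\psi(A)=\max\mathcal B$.
> 3. Among the resulting plans that are strict and have size at least $1-6\varepsilon$, take one with the highest success probability.
> 4. Convert it to policies by Lemma 1.

### 5.3 On Budget Randomization

The plans above rely on the team knowing the budget. The supervisor can deny it this knowledge.

**Proposition 1.** *Suppose the budget is drawn uniformly from $[C/2,C]$ after the policies are fixed. Then an agent $j$ with $V_j\le C/4$ survives with probability at most*
$$\frac{2V_j}{q_jC}\sum_{i=1}^n\Big(\log\frac{4nV_i}{C}\Big)_+.$$

*Proof.* Let $\phi(c)$ be the value of (1) at budget $c$ without agent $j$. If $j$ survives at budget $c$, then $\phi(c)-\phi(c-w_j)\ge p_j$. Since $\phi$ is nondecreasing,
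$$\int_{C/2}^C\big(\phi(c)-\phi(c-w_j)\big)\,dc\le w_j\big(\phi(C)-\phi(C/4)\big).$$
The agents of weight at most $C/(4n)$ fit together in budget $C/4$. Every other agent has $p_i\le\log(4nV_i/C)$. So $\phi(C)-\phi(C/4)$ is at most the sum in the statement. Apply Markov's inequality, with $w_j\le V_j$ and $p_j\ge q_j$. $\square$

**Running Example (continued).** For $C\ge12$, drone 1 survives a random budget with probability at most $(4/C)\log R$. Randomization thus reduces the budget the team can withstand from $R/4+1/2$ to $O(\log R)$.

## 6 Conclusion

Unequal utilities make exact decoy synthesis $\Sigma_2^p$-hard, but flexible agents can approximate it to any fixed accuracy. A designer should therefore not rely on the hardness of the supervisor's knapsack problem. A random budget gives a guarantee that does not depend on the team's computing power.

The exponent in Theorem 2 grows quickly as $\varepsilon$ decreases, so the scheme is not practical as it stands. We leave open whether polynomial time suffices with no loss in success probability. We also leave open the version in which realized posteriors replace the belief proxy.

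## 7 Appendix

### 7.1 Hardness Reductions

*Proof of Theorem 1.* Each agent may wait at its initial state or leave. Leaving leads to a target with probability $r$, and to a sink otherwise. The reference policy waits with probability $1/2$. As the waiting probability rises from $1/2$ to $1$, the divergence takes every nonnegative value, so the agent is flexible. Every policy of finite divergence succeeds with probability $r$. For (a), we delete the waiting action, which fixes the agent's weight and suspicion.

An *agent $(w,p,r)$* has prior $1-e^{-p}$ and utility $we^p$. Under the reference policy it has weight $w$ and suspicion $p$. Deviating lowers the weight and raises the suspicion. We always have $p\le\log2$, so priors are at most $1/2$.

The reductions use a scale $\kappa$. They tolerate a total error of $\kappa/100$ in the suspicions, the logarithms of failure probabilities, and the logarithm of the shield's utility in (b). Irrational data can therefore be replaced by rationals of polynomial length, with the stated weights kept exact.

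*(a)* Let $b_j,c_j$ for $j\in[k]$, and $B,Z$, be positive integers. It is coNP-hard to decide whether every $J\subseteq[k]$ with $b(J)\le B$ has $c(J)\le Z$. Let $M$ exceed the sum of all these integers, and put $\kappa=1/(4M)$ and $C=B+\frac12$. Create items $(b_j,\kappa c_j,0)$, an attacker $(2^{-n^c},\kappa M,1)$, and a shield $(C,\kappa(M+Z+\frac12),0)$.

In a yes-instance, the shield alone is the unique solution of (1) at budget $C$, so $\mathrm{Val}(C)=1$.

In a no-instance, suppose a solution $T$ omits the attacker at some budget of at least $2^{-n^c}$. Then $T$ is nonempty. It contains no item, since the attacker is lighter and more suspicious than any item. So $T$ is the shield alone. But the attacker together with a violating set $J$ weighs no more and is more suspicious, a contradiction.

*(b)* Add positive integers $a_j$ and $A$ to the data above, and define $M,\kappa,C$ in the same way. The following question is $\Sigma_2^p$-hard [6]: is there $I\subseteq[k]$ with $a(I)\le A$ such that every $J\subseteq[k]\setminus I$ with $b(J)\le B$ has $c(J)\le Z$?

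Put $\omega=\kappa/(8(k+2))$ and $N=\lceil\log_2(2M/\omega)\rceil$. Create:

- items $(b_j,\kappa c_j,1-e^{-\kappa a_j})$;
- $N$ core agents $(\omega/N,\log2,\frac12)$;
- a shield with $r=0$, prior $\frac12$ and utility $C\,2^Ne^{\kappa(Z+1/2)}$.

Set $1-\nu=2^{-N}e^{\kappa(A+1/2-a([k]))}$. The threshold is met exactly when the whole core survives and the set $I$ of eliminated items has $a(I)\le A$.

Suppose a valid $I$ exists. Take as survivors the core and the items outside $I$, all at their reference policies. Take the shield as the only decoy, with weight $C$ and hence suspicion $N\log2+\kappa(Z+\frac12)$. With zero slack this plan is strict, so $C^*\ge C$ by Lemma 1.

Conversely, suppose the threshold is met at some budget of at least $C-\omega$. The core survives, with total weight at most $\omega$ and suspicion at least $N\log2$. By (2), the slack is below $\omega$. Also by (2), each eliminated item has weight below $\omega$ or suspicion at least $N\log2$. In the second case its weight is at most $2M2^{-N}\le\omega$.

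The shield is therefore eliminated, with weight at least
$$C-(k+2)\omega=C-\kappa/8\ge Ce^{-\kappa/4}.$$
Its suspicion is then at most $N\log2+\kappa(Z+\frac34)$. Any set $J$ of surviving items with $b(J)\le B$, together with the core, is lighter than the shield. By (2), $c(J)\le Z$. So the eliminated items form a valid $I$, and a no-instance has $C^*\le C-\omega$.

*(c)* Deciding whether some subset of integers $b_1,\dots,b_k$ sums to $t$ is NP-hard even if $t\ge4k$ and every $b_j\ge t/(2k)$. To see this, add a large constant to every number in an instance of equal-cardinality partition.

Put $\kappa=1/(4t)$ and $g=\kappa/20$. Create items $(b_j,\kappa b_j,0)$, an attacker $(t,\kappa(t+\frac12),1)$, and $64k+1$ guards $(t-g,\kappa t(1-\frac1{4k}),0)$. Let $C$ be the total reference weight of the items and guards.

Suppose no subset sums to $t$. Use all items and guards as decoys at their reference policies. A set of decoys of weight at least $t$ either consists of items weighing at least $t+1$, or contains a guard and another decoy. In both cases its suspicion is at least $\kappa(t+1)$. The plan is strict, so $\mathrm{Val}(C)=1$.

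Now suppose that $b(J)=t$ and the attacker survives at budget $C$. Define the *loss* of an item or guard as its reference weight minus its contribution to $w(T)$. The losses are nonnegative and sum to the slack $s$.

*Case 1: $s<2g$.* All items are eliminated, and their suspicions have risen by less than $4g$ in total. So $p(J)<\kappa(t+\frac15)$, while $w(J)+s\ge t$. This contradicts (2).

*Case 2: $s\ge2g$.* At least $64k$ guards have loss at most $s/2$. If such a guard $i$ is eliminated, then $w_i+s\ge t$. By (2), its suspicion has risen by at least $1/(16k)$, so its loss is at least $t/(64k)$. The same bound holds if it survives. Hence $s\ge t$, and the supervisor could add the attacker, a contradiction.

Thus $\mathrm{Val}(C)=0$. $\square$

### 7.2 The Polynomial-Time Scheme

*Proof of Lemma 2.* *(a)* Multiply all decoy weights and the slack by $e^{-2\varepsilon}$. This adds $2\varepsilon$ to each decoy's suspicion. The conclusion of (2) forces $Y\ne\emptyset$, so (3) follows. Next, remove from the plan all decoys lighter than $\varepsilon/n$, and set the slack to zero if it is below $\varepsilon/n$. This preserves (3) and leaves size at least $1-4\varepsilon$.

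Each decoy now has suspicion at most $H/n$. A survivor whose weight is at most the plan's size has $p_j\le p(T)\le H$. Any other survivor has weight above $1/2$, so $p_j\le\log(2\bar V)\le H$.

*(b)* Start from the plan in (a). Call a survivor *high* if $p_j>2\beta$, and *low* otherwise. We write $\tilde p$ and $\tilde w$ for the modified suspicions and weights.

Multiply the divergence of each high survivor by $1-\varepsilon$. By convexity of $\sigma_j$,
$$\tilde p_j\le(1-\varepsilon)p_j+\varepsilon\beta\le(1-\varepsilon/2)p_j,\qquad\tilde w_j\ge w_j.$$
By concavity of $\mathrm{Reach}_j$, each agent keeps at least a fraction $1-\varepsilon$ of its success probability. So does the team.

Group the low survivors into classes with $p_j\in(\beta2^{-k},\beta2^{1-k}]$ for $k\ge0$, and sort each class by increasing weight. Let $h=1/\varepsilon$. For a residue $c$ modulo $h$, remove the low survivors whose rank in their class is congruent to $c$. The team loses only the event that a removed agent succeeds and no retained agent does. These events are disjoint for different $c$, so some $c$ loses probability at most $\varepsilon$. Fix that $c$.

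Let $X$ be a set of retained survivors. We enlarge it with removed agents. Split its part $X_k$ in class $k$, in sorted order, into blocks of $h$ agents. If block $t+1$ is complete, with $t\ge1$, then the $t$-th removed agent of the class exists and precedes that block. Its weight is thus at most $\varepsilon$ times the block's weight. Add all such agents to $X$, obtaining $X^+$.

Class $k$ contributes at least $\varepsilon|X_k|-2$ new agents. Their total suspicion is at least $\frac\varepsilon2p(X_k)-2\beta2^{-k}$. Summing over $k$ and including the high survivors gives
$$w(X^+)\le(1+\varepsilon)\tilde w(X),\qquad p(X^+)\ge\max\big\{\tilde p(X),\ (1+\varepsilon/2)\tilde p(X)-4\beta\big\}.$$
Average the two lower bounds, with weight $\varepsilon/(4\beta)$ on the second. This gives $p(X^+)\ge\lambda\tilde p(X)-\varepsilon$. If $\tilde w(X)\le\lambda(w(Y)+s)$, then (3) applies to $X^+$, because $(1+\varepsilon)\lambda\le e^{2\varepsilon}$. This proves (4). $\square$

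*Proof of Lemma 3.* Put $\delta=\eta^2/2$ and $L=1/\delta$. A *class* consists of all options with a given type and value, ordered by increasing cost. We will use that the powers of $\gamma$ not exceeding $\delta A$ sum to at most $\eta A$.

When discussing a test, we rescale so that $A=B=1$, and we consider only options of its type with cost at most $1$. Such an option is *small* if $a_o\le\delta$, *large* if $\delta<a_o\le1$, and *forbidden* otherwise.

*Step 1: a linear program.* Maximize $\sum_ou_ox_o$ over $x\ge0$. Require each agent's variables to sum to at most $1$, the total decoy value to be at least $Z$, and $x_o=0$ for forbidden options. Add constraints from the following guesses about $F^*$.

1. For each decoy class with unscaled value in $(\delta,1]$, guess how many of its options lie in $F^*$. This number is at most $2L$. Require the class's variables to have this sum.
2. For each test, each large class and each $t\in\{1,\dots,L/\eta\}$, guess how many options of $F^*$ in the class cost at most $t\eta/L$, with the count capped at $L$. If the guess is below $L$, impose it as an upper bound on the corresponding sum of variables.
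3. For each test and each $\rho\in\{0,\eta,2\eta,\dots,2/\eta\}$, consider
$$G_\rho(x)=\sum_{o\text{ small}}(a_o-\rho b_o)_+\,x_o.$$
Guess whether $G_\rho(F^*)\le2$. If so, guess its value rounded up to a multiple of $\eta$, and impose this as an upper bound on $G_\rho(x)$.

Each test has $O(\eta^{-1}\log L)$ large classes. So there are at most $c(\eta)^{k+1}$ combinations of guesses, and we try them all. For the correct combination, $F^*$ is feasible. Let $x$ be an optimal solution.

*Step 2: rounding.* Consider the vectors $y\ge0$ in which each agent's variables sum to at most $1$, and each prefix $\Pi$ of each class satisfies
$$\lfloor x(\Pi)\rfloor\le y(\Pi)\le\lceil x(\Pi)\rceil.$$
The agents' option sets form one laminar family, and the prefixes form another. The incidence matrix of the union of two laminar families is totally unimodular [11, Chapter 41]. This polytope contains $x$, so a vertex of maximum reward is a selection $F$ with at least the reward of $x$. Add $F$ to the list.

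The constraints on forbidden options, and those from guesses 1 and 2, are integer bounds on prefixes. Thus $F$ satisfies them. Each decoy class with unscaled value at most $\delta$ loses less than one option, so $F$ has decoy value at least $Z-\eta$.

Within a class, the coefficients of $G_\rho$ are nonincreasing and at most the class's value. By summation by parts, rounding increases the class's contribution by at most that value. Therefore
$$G_\rho(F)\le G_\rho(F^*)+2\eta\quad\text{whenever }G_\rho(F^*)\le2.\tag{5}$$

*Step 3: the tests.* Fix a test, and let $J\subseteq F$ be a set of its type with $b(J)\le\gamma^{-3}\le1-2\eta$.

Take any set $J_1$ of at most $L$ large options of $J$. By guess 2, for each $r\le L$, if $J_1$ has an $r$-th cheapest option in a class, then so does $F^*$, at a cost higher by at most $\eta/L$. Hence some set $J^*\subseteq F^*$ of large options has $a(J^*)=a(J_1)$ and $b(J^*)\le b(J_1)+\eta\le1$. Since $F^*$ passes the test, $a(J_1)\le1$, which forces $|J_1|<L$. We may therefore let $J_1$ be all the large options of $J$. Let $J_2$ be the small ones.

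Let $z$ be the multiple of $\eta$ in $(b(J_2),b(J_2)+\eta]$. Then $b(J^*)+z\le1$. So any set of small options of $F^*$ with cost at most $z$ has value at most $1-a(J_1)$. The fractional knapsack problem on these options with capacity $z$ has an optimum with at most one fractional item. Its value $\Phi$ is thus at most $1-a(J_1)+\delta$.

By duality, $\Phi=\rho z+G_\rho(F^*)$ for some $\rho\ge0$. Since $z\ge\eta$ and $\Phi\le2$, we have $\rho\le2/\eta$ and $G_\rho(F^*)\le2$. Round $\rho$ up to a multiple of $\eta$. This adds at most $\eta$ to $\rho z$ and does not increase $G_\rho$. By (5),
$$a(J_2)\le\rho z+G_\rho(F)\le\Phi+3\eta.$$
Hence $a(J)\le1+\delta+3\eta\le\gamma^4$. $\square$

*Proof of Theorem 2.* Let $\beta=\max(1,-\log(1-\bar q))$. Choose the constant $\eta$ so that $\gamma^{13}\le\lambda$, and put $\zeta=\eta\varepsilon/n$. Write $\lceil\cdot\rceil_\gamma$ and $\lfloor\cdot\rfloor_\gamma$ for rounding to powers of $\gamma$.

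*Options and grids.* For each agent $i$ and each multiple $p$ of $\zeta$ in $[p_i^0,H+1]$, let $w=V_ie^{-p}$ and create:

- a survivor option with value $\lceil p\rceil_\gamma$ and cost $\lfloor w\rfloor_\gamma$, whose reward is $\min\{-\log(1-r_i(p)),1/\varepsilon\}$ rounded down to a multiple of $\varepsilon/n$;
- if $\varepsilon/(2n)\le w\le1$, a decoy option with value $\lceil w\rceil_\gamma$, cost $\lfloor p\rfloor_\gamma$ and reward zero.

An extra agent represents the slack. For each power of $\gamma$ in $[\varepsilon/(2n),1]$, it has a decoy option with that value, cost $\eta\zeta/2$ and reward zero. A selection defines a plan whose slack is the value of this agent's option, or zero if it has none.

Let $\mathcal A$ contain the powers of $\gamma$ in $[\gamma^{-5}\varepsilon/(2n),\,n+1]$. Let $\mathcal B$ contain the powers of $\gamma$ from the last one below $\eta\zeta/2$ to the first one above $\gamma^3(n+1)(H+1)$.

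*A good selection exists.* Take any policies with success probability $\nu$ at budget $1$, and apply Lemma 2(b). Round all suspicions up to multiples of $\zeta$. Each weight falls by a factor of at most $\gamma$. Each $p(X)$ rises by at most $\eta\varepsilon$, which is at most $\eta\,p(Y)$ for nonempty $Y$. Since $1/\lambda+\eta\le\gamma^2/\lambda$, condition (4) now holds with $\gamma^{11}$ in place of $\lambda$.

Let $F^*$ be the corresponding selection, with any positive slack rounded up. Its decoy value lies in $[1-5\varepsilon,2]$, and its reward $U$ satisfies $1-e^{-U}\ge\nu-3\varepsilon$. For sets $X$ of its survivor options and $Y$ of its decoy options,
$$b(X)\le\gamma^9a(Y)\ \Longrightarrow\ \gamma^9a(X)\le b(Y).\tag{6}$$

Let $\psi(A)$ be the largest $B\in\mathcal B$ such that $F^*$ passes the decoy test $(A,B)$. It exists because $\min\mathcal B$ is below every decoy cost, and it is nondecreasing in $A$. If $\psi(A)<\max\mathcal B$, some $Y$ has $a(Y)>A$ and $b(Y)\le\gamma\psi(A)$. By (6), $F^*$ then passes the survivor test $(\gamma^{-8}\psi(A),\gamma^9A)$. So $F^*$ passes every test that Algorithm 1 forms for this $\psi$.

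*The output is strict.* Let $F$ be the selection from Lemma 3. Its plan has success probability at least $\nu-3\varepsilon$, and size at least $(1-5\varepsilon-\eta)/\gamma\ge1-6\varepsilon$.

Suppose $w(X)\le w(Y)+s$ in this plan. Let $Y'$ be $Y$ together with the slack option, if there is one. Then $0<b(X)\le a(Y')$. Choose $A\in\mathcal A$ with $\gamma^4A<a(Y')\le\gamma^5A$.

The relaxed decoy test gives $b(Y')>\gamma^{-3}\psi(A)$. In particular $\psi(A)<\max\mathcal B$, so $F$ passes the relaxed survivor test $(\gamma^{-4}\psi(A),\gamma^6A)$. Hence
$$\gamma\,p(X)\le\gamma\,a(X)\le\gamma^{-3}\psi(A)<b(Y')\le p(Y)+\eta\zeta/2.$$
Since $p(X)\ge\zeta$, we get $p(X)<p(Y)$.

*Running time.* For fixed $\varepsilon$ and $\bar q$, both grids have $O(\log(nH))$ points. There are at most $2^{|\mathcal A|+|\mathcal B|}$ nondecreasing functions $\psi$, each with at most $2|\mathcal A|$ tests. So step 2 takes polynomial time.

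All suspicions are multiples of $\zeta$ and at most $H+1$. The standard knapsack dynamic program therefore finds, in polynomial time, the lightest $X$ and the heaviest $Y$ of each total suspicion. This decides strictness in step 3.

The output does not depend on the policies we compared with, so its success probability is at least $\mathrm{Val}(C)-3\varepsilon$. Running the algorithm with an accuracy parameter of at most $\varepsilon/6$ proves the theorem. $\square$

### 7.3 The Quasi-Polynomial Scheme

*Proof of Theorem 3.* We search over plans in which suspicions are multiples of $\varepsilon/n$ and at most $H+1$, decoy weights lie in $[\varepsilon/(2n),1]$, and the slack is a multiple of $\varepsilon$ in $[0,1]$. We treat a positive slack as an extra decoy with suspicion zero.

Take any policies with success probability $\nu$ at budget $1$, and apply Lemma 2(a). Round the suspicions up and the slack down. The result lies in the search space, has size at least $1-6\varepsilon$ and success probability at least $\nu$, and satisfies
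$$w(X)\le e^{\varepsilon}w(Y)\ \Longrightarrow\ p(X)<p(Y).\tag{7}$$

We use the standard device of merging along a balanced tree, so that rounding errors accumulate only logarithmically often. Place the agents and the slack at the leaves of a binary tree with $d=O(\log(n+1))$ levels. Let
$$\Gamma=\{0\}\cup\{\tau e^{j\varepsilon/(8d)}:j\ge0\},\qquad\tau=\frac{\varepsilon^2}{16n(n+1)}.$$
For a set $J$, define $\hat w(J)$ by summing its weights up the tree and rounding up to $\Gamma$ at every node. Then
$$w(J)\le\hat w(J)\le e^{\varepsilon/8}\big(w(J)+(n+1)\tau\big)\le e^{\varepsilon/4}\max\Big\{w(J),\frac\varepsilon{2n}\Big\}.\tag{8}$$

*Accept* a plan if the set of all its decoys has rounded weight at least $1-6\varepsilon$, and
$$\hat w(X)\le e^{\varepsilon/4}\hat w(Y)\ \Longrightarrow\ p(X)<p(Y).$$
By (8), every accepted plan is strict and has size at least $1-7\varepsilon$. By (7) and (8), the plan constructed above is accepted.

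Rounded weights above $2(n+1)$ never satisfy the premise, so we merge them into one value $\infty$. This leaves $|\Gamma|=O(\varepsilon^{-1}\log^2(n/\varepsilon))$.

The *record* of a plan on a subtree lists two entries for each $W\in\Gamma$. These are the largest suspicion of a set of survivors, and the smallest suspicion of a set of decoys, with rounded weight $W$ at the subtree's root. An entry is blank if no such set exists. The records of two children determine that of their parent, and the record at the root determines acceptance. There are $(nH/\varepsilon)^{O(|\Gamma|)}$ records.

Failure probabilities multiply across subtrees. It therefore suffices to keep, for each node and record, one plan with the least failure probability. This dynamic program finds an accepted plan with success probability at least $\nu$. Its output does not depend on the policies we compared with, so that probability is at least $\mathrm{Val}(C)$. Running it with an accuracy parameter of at most $\varepsilon/7$ and applying Lemma 1 proves the theorem. $\square$

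## References

1. Probine, C., Karabag, M.O., Topcu, U.: A decentralized shotgun approach for team deception. arXiv:2406.17160 (2024)
2. Karabag, M.O., Ornik, M., Topcu, U.: Deception in supervisory control. IEEE Transactions on Automatic Control 67(2) (2022)
3. Kim, Y., Benvenuti, A., Chen, B., Karabag, M., Kulkarni, A., Bastian, N.D., Topcu, U., Hale, M.: Deceptive sequential decision-making via regularized policy optimization. arXiv:2501.18803 (2025)
4. Fang, X., Sadler, B.M., Blum, R.S.: Receding horizon multi-agent deceptive path planner. arXiv:2605.14085 (2026)
5. Pferschy, U., Nicosia, G., Pacifici, A.: A Stackelberg knapsack game with weight control. Theoretical Computer Science 799 (2019)
6. Caprara, A., Carvalho, M., Lodi, A., Woeginger, G.J.: A study on the computational complexity of the bilevel knapsack problem. SIAM Journal on Optimization 24(2) (2014)
7. Chen, L., Wu, X., Zhang, G.: Approximation algorithms for interdiction problem with packing constraints. ICALP (2022). arXiv:2204.11106
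8. Weninger, N.: A simple $(2+\epsilon)$-approximation for knapsack interdiction. arXiv:2604.21877 (2026)
9. Dinitz, M., Gupta, A.: Packing interdiction and partial covering problems. IPCO (2013)
10. Shmoys, D.B., Tardos, É.: An approximation algorithm for the generalized assignment problem. Mathematical Programming 62 (1993)
11. Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003)
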